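# The Price of Factorization in Combinatorial Semi-Bandits with One-Sided Sub-Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $n$ arms and actions of size at most $m$, when the outcomes are known to be sub-Gaussian in nonnegative directions only. Perrault, Boursier, Perchet and Valko (2020) state that, for an identity sub-Gaussian matrix, clipped Thompson Sampling keeps a regret of order $\log^2(m)\,n\log(T)/\Delta$ under this relaxation. We show that this statement is false and that no change of per-arm estimator, prior or clipping repairs it. Every consistent *arm-wise* policy, a class containing CUCB, ESCB and Gaussian Combinatorial Thompson Sampling, has regret at least of order $(m/\log m)\,n\log(T)/\Delta$ on an instance with independent two-valued outcomes. We match this rate on every action space with one oracle call per round, and we show that the constant in the lower bound is asymptotically exact. Unrestricted policies attain $n\log(T)/\Delta$, so the price of treating arms separately is $\Theta(m/\log m)$.

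## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses among arms with unknown outcome distributions and tries to lose little against the best one (Lai and Robbins, 1985). In a combinatorial semi-bandit, it chooses a set of at most $m$ arms among $n$, earns the sum of their outcomes, and observes each of them.

The regret then depends on how the arms interact. With a minimal gap $\Delta$, it is of order $mn\log(T)/\Delta$ under arbitrary dependence (Kveton et al., 2015). The factor $m$ becomes polylogarithmic when the outcome vector is sub-Gaussian with a diagonal matrix (Degenne and Perchet, 2016). Perrault et al. (2020a) obtained this improvement efficiently with Combinatorial Thompson Sampling (CTS), which draws one score per arm from that arm's own data.

We ask how far their distributional assumption can be weakened. Let $\mathbf X$ be the outcome vector, $\boldsymbol\mu^*$ its mean, and $\boldsymbol\Gamma\succeq0$ a known matrix. We consider three settings, each requiring an inequality for all $\boldsymbol\lambda\in\mathbb R_+^n$:

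- **(U)** Light upper tail: $\mathbb E\,e^{\boldsymbol\lambda^\top(\mathbf X-\boldsymbol\mu^*)}\le e^{\boldsymbol\lambda^\top\boldsymbol\Gamma\boldsymbol\lambda/2}$.
- **(L)** Light lower tail: $\mathbb E\,e^{-\boldsymbol\lambda^\top(\mathbf X-\boldsymbol\mu^*)}\le e^{\boldsymbol\lambda^\top\boldsymbol\Gamma\boldsymbol\lambda/2}$.
- **(V)** Bounded variance: $\operatorname{Var}(\boldsymbol\lambda^\top\mathbf X)\le\boldsymbol\lambda^\top\boldsymbol\Gamma\boldsymbol\lambda$.

Setting (U) is Assumption 6 of Perrault et al. (2020a). It is natural for losses. For $Y\ge0$, the inequality $e^{-Y}\le1-Y+Y^2/2$ gives (Maurer, 2003)
$$\mathbb E\,e^{-(Y-\mathbb EY)}\le e^{\mathbb E[Y^2]/2}.\tag{1}$$
Thus square-integrable losses, such as link delays in routing, satisfy (U) with their second-moment matrix. Nonnegative gains satisfy (L) in the same way.

Let $\mathcal A$ be the action space, and put
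$$\sigma^2\triangleq\max_i\Gamma_{ii},\qquad d\triangleq\sigma^{-2}\max_{A\in\mathcal A}\max_{i\in A}\sum_{j\in A}(0\vee\Gamma_{ij})\in[1,m].$$
Theorem 3 of Perrault et al. (2020a) states that their policy CLIP CTS-GAUSSIAN achieves the factor $d\log^2(m)\wedge m$ in setting (U). Table 1 shows what can be achieved.

**Table 1.** Worst-case factor multiplying $\sigma^2n\log(T)/\Delta$ for small $\Delta$. Our main results are in bold. The lower bound $\Omega(d)$ is due to Degenne and Perchet (2016).

| Setting | Arm-wise policies | All policies |
|---|---|---|
| (L) | $O(d\log^2(2m))$ | $\Theta(d)$ |
| (U) | $\boldsymbol{\Theta\big(m/(1+\log(m/d))\big)}$ | $\Theta(d)$ |
| (V) | $\boldsymbol{\Theta\big(m/(1+\log(m/d))\big)}$ | $\Theta(d)$ |

**Further related work.** For independent bounded outcomes, the extended version of Wang and Chen (2018) reduces $\log^2m$ to $\log m$. Zhang and Combes (2021) show that the $T$-independent term of CTS with Beta priors is exponential, and Zhang and Combes (2024) make this term polynomial for a Gaussian variant. Perrault et al. (2020b) and Zhou et al. (2024) estimate the covariance. All these works control both tails. Gore and Kalyanakrishnan (2026) study the limits of local index rules in ordinary bandits.

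For $m=1$, a variance bound is as good as sub-Gaussianity up to constants (Catoni, 2012; Bubeck et al., 2013). For heavy-tailed vectors, the usual coordinate-wise estimators are known to be suboptimal (Lugosi and Mendelson, 2019). We know of no earlier regret lower bound covering all such estimators, and of no earlier occurrence of the rate $m/\log m$ in this problem. An asymmetry between gains and losses, of a different origin, appears in Kwon and Perchet (2016).

### 1.1 Contributions

We first prove a Lai–Robbins bound for arm-wise policies in which the divergence is minimized over couplings of the marginals (Theorem 1). It yields our main result, the lower bound in setting (U) (Theorem 2). We then give an efficient arm-wise policy that matches it in the larger setting (V) (Theorem 3), and show that its constant is asymptotically exact (Proposition 1). Propositions 2 and 3, which use standard methods, complete Table 1.

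## 2 Model

The vectors $\mathbf X_t\in\mathbb R^n$ are i.i.d. At round $t$, the agent plays $A_t\in\mathcal A\subset\mathcal P([n])$ and observes $(X_{i,t})_{i\in A_t}$. Every arm lies in some action, and $m\triangleq\max_{A\in\mathcal A}|A|$. With $\mathbf e_A$ the incidence vector of $A$, define
$$\mathrm{OPT}\triangleq\max_{A\in\mathcal A}\mathbf e_A^\top\boldsymbol\mu^*,\qquad \Delta_t\triangleq\mathrm{OPT}-\mathbf e_{A_t}^\top\boldsymbol\mu^*,\qquad R_T\triangleq\mathbb E\sum_{t\le T}\Delta_t.$$
The smallest positive gap of an action containing $i$ is $\Delta_{i,\min}$. The smallest and largest positive gaps overall are $\Delta_{\min}$ and $\Delta_{\max}$. Arm $i$ is observed $N_{i,t}$ times in the first $t$ rounds. Its successive observations $X_i^{(1)},X_i^{(2)},\dots$ are i.i.d.

A policy may depend on $T$. It is *consistent* on a family of laws if $R_T=o(T^a)$ for each of them and every $a>0$. Terms written $O(1)$ may depend on the instance, and we do not try to keep them polynomial in $n$.

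Both (U) and (L) imply (V), by scaling $\boldsymbol\lambda$ to zero and using Fatou's lemma. In turn, (V) and $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$ give, for $\boldsymbol\lambda\ge0$ supported in an action,
$$\operatorname{Var}(X_i)\le\sigma^2,\qquad \operatorname{Var}(\boldsymbol\lambda^\top\mathbf X)\le\boldsymbol\lambda^\top\boldsymbol\Gamma\boldsymbol\lambda\le d\sigma^2\|\boldsymbol\lambda\|_2^2.\tag{2}$$

An *index policy* starts with a fixed sequence of actions. At each later round, it uses fresh randomness to draw real indices $I_t(A)$, with $I_t(\emptyset)=0$. It plays a maximizer, breaking ties by a fixed order.

**Definition 1.** An index policy is *arm-wise* if it has one of the following forms.

- *Factorized:* $I_t(A)=\sum_{i\in A}\theta_{i,t}$. Given the past, the scores $\theta_{i,t}$ are independent, and the law of $\theta_{i,t}$ is determined by $i,t,T$ and the ordered list of observations of arm $i$.
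- *Marginal:* given the past, the law of $I_t(A)$ is determined by $A,t,T$, the empirical distribution of each arm of $A$, and the numbers of plays of the arms and pairs of arms of $A$.

In both cases we require these laws, for fixed data, to be stochastically nondecreasing in $t$.

CUCB, CTS-GAUSSIAN and CLIP CTS-GAUSSIAN are factorized. So are their variants built on any univariate estimator tuned to $T$, such as a median of means. ESCB (Combes et al., 2015), OLS-UCB (Degenne and Perchet, 2016) and the correlated Gaussian prior suggested by Perrault et al. (2020a) are marginal. The definition excludes policies that estimate covariances, and anytime rules whose index can decrease while the data stay fixed.

## 3 Lower bound for arm-wise policies in setting (U)

**A first counterexample.** Take two singleton actions with $X_1=-W$ and $X_2=-2$, where $\mathbb P(W>w)=w^{-3}$ for $w\ge1$. Arm 1 is better by $1/2$, and (U) holds with $\boldsymbol\Gamma=3\mathbf I$ by (1). Let $b_T=\sqrt{6(\log T+4\log\log T)}$.

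CLIP CTS-GAUSSIAN gives arm 2 a score of at least $-2$. After one observation $-W_1$, it gives arm 1 a score of at most $-W_1+b_T$. If $W_1>2+b_T$, arm 1 is not played again before $T$. Hence $R_T=\Omega(T/\log^{3/2}T)$.

The faulty step is in Appendix D.2 of Perrault et al. (2020a), which bounds lower deviations of the empirical means and so needs (L). This does not bear on their Theorems 1 and 2, which assume both tails. One would expect a robust estimator to repair the policy, as it does for $m=1$. The following results rule this out.

The *block space* consists of $n/m$ disjoint blocks of $m$ arms, together with $\emptyset$, an outside option of known reward $0$. For a block $B$ and a law $P$, let $P_B$ be the law of $(X_i)_{i\in B}$. Let $N_{B,t}$ count the plays of $B$.

**Theorem 1.** *On the block space, let $P$ be a finitely supported product law under which $\emptyset$ is the only optimal action. Let $Q$ be a law under which the block $B$ is the only optimal action, and suppose that $Q_B$ charges every point of the support of $P_B$. Let $\widetilde P$ be any law with the same one-dimensional marginals as $P_B$. Then every arm-wise policy consistent on $\{P,Q\}$ satisfies*
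$$\liminf_{T\to\infty}\frac{\mathbb E_P[N_{B,T}]}{\log T}\ge\frac1{\mathrm{KL}(\widetilde P\,\|\,Q_B)}.$$

The choice $\widetilde P=P_B$ gives the classical bound. For $m\ge2$, let $\boldsymbol\Gamma_d$ be the block-diagonal matrix with diagonal entries $\sigma^2$ and entries $\sigma^2(d-1)/(m-1)$ elsewhere in each block.

**Theorem 2.** *Let $1\le d<m$ and $0<\Delta<\sigma(m-d)$. On the block space, there is a law with independent two-valued outcomes that satisfies (U) for $\boldsymbol\Gamma_d$ and has all positive gaps equal to $\Delta$. On this law, every arm-wise policy consistent in setting (U) satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\Big(1-\frac dm\Big)^2\frac{m}{\log(m/d)}\cdot\frac{\sigma^2n}{\Delta}.$$
*It suffices that the policy be consistent on the laws of (U) with two-valued outcomes.*

The family (U) grows with $d$, so for $d>m/2$ we may apply the theorem at $m/2$. The factor is therefore at least $m/(4+4\log(m/d))$ for all $d\in[1,m]$ and $\Delta<\sigma m/2$. The proofs are in Appendices A and B, and we describe their ideas next.

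**Common-cause failures.** Under $P$, the links of a route fail independently with a small probability $q$. Under $Q$, they fail together, with probability $qd/m$, which makes the route optimal. Excluding $Q$ is easy for an agent who compares links, because the failures it sees are not simultaneous.

A single link, however, cannot distinguish a typical run of $P$ from an unlucky run of $Q$ with common failures at frequency $q$. Such a run of length $k$ has probability about $e^{-kq\log(m/d)}$. The evidence carried by $m$ links is thus worth only that of $\log(m/d)$ independent ones.

**From scores to product sets.** The divergence in Theorem 1 is the one that governs zero-rate distributed hypothesis testing (Han, 1987; Shalaby and Papamarcou, 1992), and Lemma 2 is the blowing-up argument from that literature. A factorized policy is not a zero-rate protocol, since each arm sends $T$ real numbers that may encode all its data. We show that, because these numbers are added, the data on which a block is abandoned still contain a large product set.

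## 4 Regret bound for BOOST-CUCB in setting (V)

Let $T\ge3$, and define
$$\ell\triangleq1+\tfrac12\log\frac md,\quad y\triangleq\frac{\log T}{\ell},\quad\kappa\triangleq\lceil de^\ell\rceil,\quad M_k\triangleq\sigma\sqrt{k/y},\quad r_k\triangleq\sigma\sqrt{y/k}.$$
For $k\ge17\log T$, we compute two statistics from the first $k$ observations of arm $i$.

The interval $J_{i,k}$ has radius $12\sigma\sqrt{\log(T)/k}$. It is centered at the median of $b=\lceil16\log T\rceil$ means of disjoint groups of $\lfloor k/b\rfloor$ observations.

The estimate $u_{i,k}$, a one-sided analogue of the estimator of Catoni (2012), is the unique solution $u$ of
$$\sum_{j\le k}\min\Big\{\frac{u-X_i^{(j)}}{M_k},\,1\Big\}=3y.\tag{3}$$

> **Algorithm 1: BOOST-CUCB**
>
> **Initialization.** Observe each arm at least $k_0$ times, where $k_0$ is the least power of two with $k_0\ge17\log T$.
>
> **At each later round $t$:**
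> 1. For each arm $i$, let $k_i$ be the largest power of two with $k_i\le N_{i,t-1}$.
> 2. *Boost* each arm independently with probability $e^{-y/\kappa}$.
> 3. If $i$ is boosted, set $\theta_{i,t}=\max J_{i,k_i}$. Otherwise, let $\theta_{i,t}$ be the projection of $u_{i,k_i}$ onto $J_{i,k_i}$.
> 4. Play $A_t\in\arg\max_{A\in\mathcal A}\mathbf e_A^\top\boldsymbol\theta_t$.

This policy is factorized and calls a linear maximization oracle once per round.

**Theorem 3.** *In setting (V), on any action space, Algorithm 1 satisfies, for a universal constant $C$,*
$$R_T\le\frac{Cm}{1+\log(m/d)}\sum_{i\in[n]}\frac{\sigma^2\log T}{\Delta_{i,\min}}+34\,n\Delta_{\max}\log T+O(1).$$

**Where the logarithm comes from.** The bonus implicit in (3) is smaller than that of CUCB by a factor $\sqrt\ell$, which is too small to protect each arm separately. But the Poisson tail in Bennett's inequality shows that fewer than $\kappa$ arms are underestimated at once, with high probability. The random boosts find these few arms at little cost. The proof is in Appendix C.

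On the block space, a finer tuning gives the constant (Appendix D).

**Proposition 1.** *On the block space, suppose that $\log(m/d)>4$. Some factorized policy is consistent in setting (V) and, whenever all positive gaps equal $\Delta$, satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\Big(1+\frac{2\Delta^2}{\sigma^2m^2}\Big)^2\frac{m}{\log(m/d)-4}\cdot\frac{\sigma^2n}{\Delta}.$$

The ratio of this bound to that of Theorem 2 tends to $1$ when $m/d\to\infty$ and $\Delta/(\sigma m)\to0$.

### 4.1 Unrestricted policies and the other tail

The factor $m/\log m$ requires both the arm-wise restriction and an uncontrolled lower tail (Appendix E).

**Proposition 2.** *In setting (V), on any action space, some policy satisfies*
$$R_T=O\big(n(d\sigma^2/\Delta_{\min}+\Delta_{\max})\log(|\mathcal A|T)\big).$$

**Proposition 3.** *In setting (L), on any action space, some marginal policy satisfies*
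$$R_T\le512\log_2^2(4\sqrt m)\sum_{i\in[n]}\frac{d\sigma^2\log T}{\Delta_{i,\min}}+O(1).$$

## 5 Conclusion and future work

With a diagonal matrix and no control of the lower tail, arm-wise policies can improve on the factor $m$ by a logarithm and no more. Reaching the optimal rate requires a policy outside this class, for instance one that combines outcomes across arms before making the estimate robust. The policy of Proposition 2 does this, but it enumerates the actions. It would be useful to obtain its rate with a linear oracle and polynomial lower-order terms. We also leave open whether the constant of Proposition 1 is attainable on every action space.

## A Proof of Theorem 1

Let $\mathcal X=\prod_{i\in B}\mathcal X_i$ be the support of $P_B$, and let $K\triangleq\mathrm{KL}(\widetilde P\|Q_B)$. It is finite by the support assumption, and positive because the two laws have different means.

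We view $x\in\mathcal X^k$ as a matrix with one row $x_i\in\mathcal X_i^k$ per arm and one column per play. A *product set* is a product of sets of rows.

### A.1 Preliminary lemmas

The first lemma is an elementary relative of the regularity results for semi-algebraic relations (Fox et al., 2012).

**Lemma 1.** *Let $x_1,\dots,x_m$ be independent and finitely valued. Let each of $H_1,\dots,H_L$ have the form $\{\sum_if_i(x_i)<0\}$ or $\{\sum_if_i(x_i)\le0\}$, with its own real functions $f_i$. If $\bigcap_lH_l$ has probability at least $a>0$, then it contains a product set of probability at least $\frac a2\lceil2Lm/a\rceil^{-Lm}$.*

*Proof.* Put $G=\lceil2Lm/a\rceil$ and fix one of the sets, $H$. Let $F_i$ be the quantile function of $f_i(x_i)$, and let $c_{i,s}=F_i(s/G)$ for $s\in[G]$. Let $\mathcal D$ be the set of $\mathbf s\in[G]^m$ for which $\sum_ic_{i,s_i}$ satisfies the inequality defining $H$. This set is downward closed. For $\mathbf s\in\mathcal D$, the product set $O_{\mathbf s}=\{\forall i,\ f_i(x_i)\le c_{i,s_i}\}$ lies in $H$.

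To bound the probability of $H\setminus\bigcup_{\mathbf s\in\mathcal D}O_{\mathbf s}$, write $f_i(x_i)=F_i(W_i)$ with independent uniform $W_i$, and put $s_i=\lceil GW_i\rceil$. On this event $\mathbf s\notin\mathcal D$, because $f_i(x_i)\le c_{i,s_i}$. Moreover, either some $s_i=1$ or $\mathbf s-\mathbf 1\in\mathcal D$, because $c_{i,s_i-1}\le f_i(x_i)$.

So $\mathbf s$ is the first point outside $\mathcal D$ on its line of direction $\mathbf 1$. There are at most $mG^{m-1}$ such lines and $\mathbf s$ is uniform. The event therefore has probability at most $m/G\le a/(2L)$.

Choose one set $O_{\mathbf s}$ for each $l$ and intersect them. This gives at most $G^{Lm}$ product sets inside $\bigcap_lH_l$, and their union has probability at least $a/2$. ∎

**Lemma 2.** *There is a constant $C$, depending only on $P,Q,\widetilde P$, such that for $k\ge1$ and every product set $E\subset\mathcal X^k$ with $P_B^{\otimes k}(E)\ge e^{-w}$,*
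$$Q_B^{\otimes k}(E)\ge\exp\big(-kK-C\sqrt{k(1+w)}\,\log(2k)\big).$$

*Proof.* Write $E=\prod_iE_i$, and let $\delta_i$ be the Hamming distance from row $i$ to $E_i$. Each row has the same law under $\widetilde P^{\otimes k}$ and $P_B^{\otimes k}$, and $\delta_i=0$ with probability at least $e^{-w}$.

The bounded differences inequality, applied to the lower tail, gives $\mathbb E\delta_i\le\sqrt{kw/2}$. Applied to the upper tail, it gives
$$\delta_i\le\delta\triangleq\sqrt{kw/2}+\sqrt{k\log(4m)/2}$$
with probability at least $1-1/(4m)$. Let $E^+\subset\mathcal X^k$ be the set of matrices that differ from a member of $E$ in at most $m\delta$ columns. A union bound over rows gives $\widetilde P^{\otimes k}(E^+)\ge3/4$.

Let $v$ be the variance of $\log(\widetilde P/Q_B)$ under $\widetilde P$. By Chebyshev's inequality, the log-likelihood ratio of $k$ columns is at most $kK+2\sqrt{kv}$ with $\widetilde P^{\otimes k}$-probability at least $3/4$. Hence
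$$Q_B^{\otimes k}(E^+)\ge\tfrac12e^{-kK-2\sqrt{kv}}.$$
Finally, let $q_0=\min_{z\in\mathcal X}Q_B(z)>0$. Each $x\in E$ has at most $(1+k|\mathcal X|)^{m\delta}$ neighbours within $m\delta$ columns, each of mass at most $q_0^{-m\delta}Q_B^{\otimes k}(x)$. So $Q_B^{\otimes k}(E^+)\le((1+k|\mathcal X|)/q_0)^{m\delta}Q_B^{\otimes k}(E)$, and the claim follows. ∎

### A.2 Main proof

Fix $\varepsilon\in(0,1/5)$, put $\bar k=(1-5\varepsilon)\log(T)/K$, and take $T$ large. Every action is suboptimal under $P$ or under $Q$, so by consistency the initial sequence has length $T^{o(1)}$. Let $\underline k$ be its number of plays of $B$. All estimates below are uniform over integers $k\in[\underline k,\bar k]$.

Since the blocks are disjoint, we may draw in advance the i.i.d. vectors revealed by the successive plays of $B$. Let $\mathbf X^{1:k}$ be the first $k$ of them. Conditioning on this whole sequence does not change the law of an index given the past.

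Say that $B$ *wins* if it is ranked above $\emptyset$. Depending on the tie-breaking order, this means $I_t(B)>0$ or $I_t(B)\ge0$. Let $g_k(x)$ be the probability that $B$ wins at round $\lceil T/2\rceil$ when its data are $x\in\mathcal X^k$. By monotonicity, this probability is at most $g_k(x)$ at earlier rounds and at least $g_k(x)$ at later ones. Define
$$E_k=\{g_k\le T^{-1+\varepsilon}\},\qquad E'_k=\{g_k\le T^{-1+2\varepsilon}\}.$$

**Step 1: $E'_k$ is rare under $Q$.** Let $T_1=\lfloor T^{1-2\varepsilon}/2\rfloor$. Given $\mathbf X^{1:k}\in E'_k$, a union bound over rounds shows that $N_{B,T_1}\le k$ with probability at least $1/2$. So under $Q$,
$$R_T\ge\tfrac12\Delta_{\min}(T_1-k)\,Q_B^{\otimes k}(E'_k).$$
Consistency gives $Q_B^{\otimes k}(E'_k)\le T^{-1+3\varepsilon}$.

**Step 2: finding a product set.** We claim that if $P_B^{\otimes k}(E_k)\ge\log^{-2}T$, then $E'_k$ contains a product set of $P_B^{\otimes k}$-probability at least $\log^{-c}T$, with $c$ independent of $k$ and $T$.

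For a marginal policy, $g_k$ depends only on the empirical distributions of the rows. These partition $\mathcal X^k$ into at most $(k+1)^{\sum_i|\mathcal X_i|}$ product sets, which proves the claim.

For a factorized policy, write the scores at round $\lceil T/2\rceil$ as $f_i(x_i,V_i)$, where the $V_i$ are independent standard exponentials and $f_i$ is nondecreasing in $V_i$. Put $h=\varepsilon\log(T)/(2m)$ and
$$\mathcal J=\Big\{\mathbf j\in\{1,2,\dots\}^B:\ h\sum_ij_i<(1-\varepsilon)\log T\Big\}.$$
Then $1\le|\mathcal J|\le(2m/\varepsilon)^m$. Let $H_{\mathbf j}$ be the set of $x$ for which the index value $\sum_if_i(x_i,hj_i)$ does not win. We show that
$$E_k\subset\bigcap_{\mathbf j\in\mathcal J}H_{\mathbf j}\subset E'_k.$$

If $x\notin H_{\mathbf j}$ for some $\mathbf j\in\mathcal J$, then $g_k(x)\ge\mathbb P(\forall i,\ V_i\ge hj_i)>T^{-1+\varepsilon}$. This proves the first inclusion.

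If $x$ lies in every $H_{\mathbf j}$, then $B$ can win only if $(\lceil V_i/h\rceil)_i\notin\mathcal J$. This forces $\sum_iV_i\ge(1-3\varepsilon/2)\log T$, which has probability $O(T^{-1+3\varepsilon/2}\log^{m-1}T)$. This proves the second inclusion. Lemma 1 with $a=\log^{-2}T$ gives the claim.

**Step 3: $E_k$ is rare under $P$.** Suppose that $P_B^{\otimes k}(E_k)\ge\log^{-2}T$. For $k\ge1$, Step 2 and Lemma 2 with $w=c\log\log T$ give $Q_B^{\otimes k}(E'_k)\ge T^{-1+5\varepsilon-o(1)}$. For $k=0$, this probability is $1$. Both contradict Step 1.

Therefore $P_B^{\otimes k}(E_k)<\log^{-2}T$ for all $k\in[\underline k,\bar k]$. The event
$$\mathfrak G=\{\forall k\in[\underline k,\bar k],\ \mathbf X^{1:k}\notin E_k\}$$
thus has $P$-probability tending to $1$.

**Step 4: conclusion.** Let $t\ge\lceil T/2\rceil$. On $\mathfrak G\cap\{N_{B,t-1}\le\bar k\}$, the block $B$ wins with conditional probability at least $T^{-1+\varepsilon}$. When it wins, $\emptyset$ is not played. So under $P$,
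$$R_T\ge\tfrac12\Delta_{\min}T^\varepsilon\,\mathbb P(\mathfrak G,\ N_{B,T}\le\bar k).$$
By consistency, $\mathbb P(N_{B,T}\le\bar k)\to0$. Letting $\varepsilon\to0$ ends the proof. ∎

## B Proof of Theorem 2

Define
$$M=\frac{\sigma^2(m-d)}\Delta,\qquad q=\frac{\sigma^2}{M^2}<1,\qquad\rho=\frac{qd}m.$$
All the laws below have outcomes $X_i=M(\rho-Y_i)$ with $Y_i\in\{0,1\}$.

**The instance $P$.** The $Y_i$ are independent Bernoulli$(q)$. Each block has mean $-Mq(m-d)=-\Delta$. By (1) and independence, (U) holds with $\sigma^2\mathbf I$. It then holds with $\boldsymbol\Gamma_d$, whose off-diagonal entries are nonnegative.

**The alternative $Q$.** Fix a block $B$ and $\eta\in(0,1)$. The other blocks are unchanged and independent of $B$. On $B$, the vector $\mathbf Y$ is

- $\mathbf 0$ with probability $1-\rho$,
- $\mathbf 1$ with probability $\rho(1-\eta)$,
- uniform on $\{0,1\}^B$ with probability $\rho\eta$.

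This law has full support. Since $\mathbb EY_i<\rho$, the block $B$ is the only optimal action. For $\boldsymbol\lambda\ge0$ supported in $B$,
$$\mathbb E(M\boldsymbol\lambda^\top\mathbf Y)^2\le M^2\rho\|\boldsymbol\lambda\|_1^2=\frac{d\sigma^2}m\|\boldsymbol\lambda\|_1^2\le\sigma^2\Big(\frac{m-d}{m-1}\|\boldsymbol\lambda\|_2^2+\frac{d-1}{m-1}\|\boldsymbol\lambda\|_1^2\Big)=\boldsymbol\lambda^\top\boldsymbol\Gamma_d\boldsymbol\lambda,$$
where we used $\|\boldsymbol\lambda\|_2^2\ge\|\boldsymbol\lambda\|_1^2/m$. By (1) and independence across blocks, $Q$ satisfies (U).

**The coupling $\widetilde P$.** Let $\mathbf Y=\mathbf 1$ with probability $q$, and $\mathbf Y=\mathbf 0$ otherwise. Since $q>\rho$,
$$\mathrm{KL}(\widetilde P\|Q_B)\le q\log\frac q{\rho(1-\eta)}+(1-q)\log\frac{1-q}{1-\rho}\le q\log\frac m{d(1-\eta)}.$$
Apply Theorem 1 to each of the $n/m$ blocks and let $\eta\to0$:
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac nm\cdot\frac\Delta{q\log(m/d)}=\frac{(m-d)^2}{m\log(m/d)}\cdot\frac{\sigma^2n}\Delta.\qquad∎$$

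## C Proof of Theorem 3

### C.1 Preliminary lemmas

We use the following form of Bennett's inequality.

**Lemma 3.** *Let $(W_t)$ be finitely many martingale differences whose conditional variances sum to at most $\nu$. For $z,\zeta,a>0$,*
$$\mathbb P\Big(\sum_t\min\{W_t,z\}\ge a\Big)\le\exp\Big(-\frac{\zeta a}z+(e^\zeta-1-\zeta)\frac\nu{z^2}\Big).$$

*Proof.* The function $(e^s-1-s)/s^2$ is increasing. Also $\min\{w,z\}\le w$ and $\min\{w,z\}^2\le w^2$. Hence
$$e^{\zeta\min\{w,z\}/z}\le1+\zeta w/z+(e^\zeta-1-\zeta)w^2/z^2.$$
Take conditional expectations and apply Markov's inequality to the resulting exponential supermartingale. ∎

For a centered $\xi$ of variance at most $\sigma^2$ and $c>0$, the inequality $(\xi-c)_+\le\xi^2/(4c)$ gives
$$\mathbb E\min\{\xi,c\}\ge-\sigma^2/(4c).\tag{4}$$

**Lemma 4.** *For counts $k,k_i\ge17\log T$, the following hold.*

- *(a) $\mathbb P(\mu_i^*\notin J_{i,k})\le T^{-2}$.*
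- *(b) $\mathbb P(u_{i,k}>\mu_i^*+4r_k)\le4/y$.*
- *(c) $\mathbb P(u_{i,k}<\mu_i^*)\le e^{-2y}$.*
- *(d) Fix a set $Z$ of $\kappa$ arms and counts $(k_i)_{i\in Z}$. The probability that every $i\in Z$ has $N_{i,T}\ge k_i$ and $u_{i,k_i}<\mu_i^*$ is at most $T^{-2}$.*

*Proof.* (a) Each group has at least $k/(2b)$ observations. Its mean is off by more than $2\sigma\sqrt{2b/k}\le12\sigma\sqrt{\log(T)/k}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups are off with probability at most $e^{-b/8}\le T^{-2}$.

(b) Let $S=\frac1k\sum_{j\le k}\min\{\mu_i^*-X_i^{(j)},M_k/2\}$. Since $4r_k\le M_k/2$, the left side of (3) at $u=\mu_i^*+4r_k$ is at least $k(4r_k+S)/M_k$. If $S\ge-r_k$, this is at least $3y$, so $u_{i,k}\le\mu_i^*+4r_k$. By (4), $\mathbb ES\ge-r_k/2$. Also $\operatorname{Var}S\le\sigma^2/k=r_k^2/y$. Chebyshev's inequality gives (b).

(c) If $u_{i,k}<\mu_i^*$, the left side of (3) at $u=\mu_i^*$ is at least $3y$. Apply Lemma 3 with $z=\zeta=1$ and $\nu=y$.

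(d) Let
$$W_t=\sum_{i\in Z\cap A_t:\ N_{i,t-1}<k_i}\frac{\mu_i^*-X_{i,t}}{M_{k_i}}.$$
These are martingale differences. By (2), their conditional variances sum to at most $d\sigma^2\sum_{i\in Z}k_i/M_{k_i}^2=d\kappa y$. For at most $\kappa$ reals $w_i$, we have $\sum_i\min\{w_i,1\}\le\min\{\sum_iw_i,\kappa\}$. So the event in (d) implies $\sum_t\min\{W_t,\kappa\}\ge3\kappa y$. Lemma 3 with $z=\kappa$ and $\zeta=\ell$ bounds its probability by $\exp(-3\ell y+de^\ell y/\kappa)\le T^{-2}$. ∎

The next lemma is the reverse amortization argument of Wang and Chen (2017).

**Lemma 5.** *Consider the rounds after initialization at which $\Delta_t\le c\sum_{i\in S_t}N_{i,t-1}^{-1/2}$ for some $S_t\subset A_t$ with $|S_t|\le h$. Their total regret is at most $4c^2h\sum_i1/\Delta_{i,\min}$.*

*Proof.* At such a round with $\Delta_t>0$,
$$\Delta_t\le\sum_{i\in S_t}\Big(\frac{2c}{\sqrt{N_{i,t-1}}}-\frac{\Delta_t}h\Big)\le\sum_{i\in A_t}\Big(\frac{2c}{\sqrt{N_{i,t-1}}}-\frac{\Delta_{i,\min}}h\Big)_+.$$
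Over all rounds, arm $i$ contributes at most $\int_0^\infty(2c/\sqrt s-\Delta_{i,\min}/h)_+\,ds=4c^2h/\Delta_{i,\min}$. ∎

### C.2 Main proof

The initialization costs at most $34n\Delta_{\max}\log T$. We consider only the later rounds.

Put $\varepsilon=\Delta_{\min}/(4m)$ and $L=576\sigma^2\log(T)/\varepsilon^2$. Call arm $i$ *settled* if its current $k_i$ is at least $L$. In that case $J_{i,k_i}$ has length at most $\varepsilon$. At most $2nL$ rounds play an unsettled arm.

Let $Z_t=\{i:u_{i,k_i}<\mu_i^*\}$, computed at the start of round $t$. Let $\tau_0$ be the first round with $Z_t\ne\emptyset$. Let $\tau$ be the first round at which $|Z_t|\ge\kappa$ or some $J_{i,k_i}$ misses $\mu_i^*$. There are at most $G=n\log_2T$ relevant pairs $(i,k)$, so Lemma 4 gives
$$\mathbb P(\tau_0\le T)\le Ge^{-2y},\qquad\mathbb P(\tau\le T)\le(G+G^\kappa)T^{-2}.$$
The expected regret from round $\tau$ on is therefore $o(1)$. Before $\tau$, settled arms satisfy $|\theta_{i,t}-\mu_i^*|\le\varepsilon$. Also, $\theta_{i,t}\ge\mu_i^*$ whenever $i$ is boosted or $i\notin Z_t$.

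**Step 1: pessimistic rounds.** Call a round $t<\tau$ *pessimistic* if $\mathbf e_{A_t}^\top\boldsymbol\theta_t<\mathrm{OPT}-m\varepsilon$. Every such round lies in
$$\mathcal T=\{t\le T:\ \tau_0\le t<\tau,\ \text{every optimal action contains an unsettled arm}\}.$$
Membership of $t$ in $\mathcal T$ is determined before the boosts of round $t$ are drawn.

For $t\in\mathcal T$, all the arms of $Z_t$ are boosted with conditional probability at least $e^{-y}$. In that case $\boldsymbol\theta_t\ge\boldsymbol\mu^*$, so $\mathbf e_{A_t}^\top\boldsymbol\theta_t\ge\mathrm{OPT}$. Then $A_t$ contains an unsettled arm. Otherwise its gap would be at most $m\varepsilon<\Delta_{\min}$, making it an optimal action with only settled arms. Consequently,
$$e^{-y}\,\mathbb E|\mathcal T|\le2nL\,\mathbb P(\tau_0\le T),$$
and so $\mathbb E|\mathcal T|\le2nLG\,T^{-1/\ell}=o(1)$.

**Step 2: exceptional rounds.** Call a round *exceptional* if more than $2\kappa\ell$ arms are boosted, or if $A_t$ contains an unsettled arm with $u_{i,k_i}>\mu_i^*+4r_{k_i}$.

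The first case has probability at most $2^ne^{-2\ell y}=2^nT^{-2}$ per round. For the second, each pair $(i,k)$ is in use for at most $k$ plays of arm $i$. By Lemma 4(b), summing over powers of two $k<L$, the expected number of these rounds is at most $8nL/y=O(1)$.

**Step 3: the leading term.** The interval $J_{i,k}$ has length $24\sqrt\ell\,r_k$. At every remaining round before $\tau$,
$$\Delta_t\le m\varepsilon+\sum_{i\in A_t}(\theta_{i,t}-\mu_i^*)\le2m\varepsilon+4\sum_{i\in A_t}r_{k_i}+24\sqrt\ell\sum_{i\in A_t\text{ boosted}}r_{k_i}.$$
If $\Delta_t>0$, then $2m\varepsilon\le\Delta_t/2$. Hence
$$\Delta_t\le16\sum_{i\in A_t}r_{k_i}\qquad\text{or}\qquad\Delta_t\le96\sqrt\ell\sum_{i\in A_t\text{ boosted}}r_{k_i}.$$
We have $r_{k_i}\le\sigma\sqrt{2y/N_{i,t-1}}$. Apply Lemma 5 with $h=m$ in the first case and $h=2\kappa\ell$ in the second. The regret of these rounds is at most a universal constant times
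$$\sigma^2y\,(m+\kappa\ell^2)\sum_i1/\Delta_{i,\min}.$$
Finally, $\kappa\le2de^\ell=2e^2me^{-\ell}$ and $\ell^2e^{-\ell}\le4e^{-2}$, so $\kappa\ell^2\le8m$. Since $y=\log(T)/\ell$, the theorem follows. ∎

## D Proof of Proposition 1

Take $T$ large, and put
$$\Lambda=\log(m/d),\qquad x=\frac{\log T+2\log\log T}{\Lambda-4},\qquad k_2=\lceil\log^{3/2}T\rceil.$$
The policy first plays each block $\lfloor x\rfloor+1$ times. With $k<k_2$ observations, the score $\theta_i$ solves
$$\sum_{j\le k}\min\{(\theta_i-X_i^{(j)})/M,\,1\}=x,\qquad\text{where }M=\sigma\sqrt{k/(4x)}.$$
With $k\ge k_2$ observations, the score is $\max J_{i,k}$.

**Optimism.** Suppose that a block $B$ has $\sum_{i\in B}\theta_i<\sum_{i\in B}\mu_i^*$ at a count $k<k_2$. With $W_j=\sum_{i\in B}(\mu_i^*-X_i^{(j)})/M$,
$$mx\le\sum_{j\le k}\min\Big\{\sum_{i\in B}\frac{\theta_i-X_i^{(j)}}M,\,m\Big\}\le\sum_{j\le k}\min\{W_j,m\}.$$
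Lemma 3 with $z=m$, $\zeta=\Lambda$ and $\nu=4dmx$ bounds the probability of this by $e^{-(\Lambda-4)x}=1/(T\log^2T)$.

Take a union bound over counts and use Lemma 4(a). With probability $1-O(1/T)$, every interval used contains its mean and every index is always at least the true value of its action. On this event, an action whose index is below $\mathrm{OPT}$ is not played again. In particular, $\emptyset$ is not played if it is suboptimal.

**Plays of a suboptimal block.** Let $B$ have gap $\Delta$ and put $w=\Delta/m$. Fix $M_*>w+\sigma^2/(2w)$, and then $w'\in(0,w)$ with $M_*>w'+\sigma^2/(2w')$. Let $k_1=\lceil4xM_*^2/\sigma^2\rceil$. For large $T$, we have $x+1<k_1<k_2$, and $M\ge M_*$ at count $k_1$.

At this count, $\theta_i\le\mu_i^*+w'$ as soon as the average of $\min\{w'+\mu_i^*-X_i^{(j)},M\}$ is at least $xM/k_1=\sigma^2/(4M)$. By (4), the expectation of this average exceeds $\sigma^2/(4M)$ by at least the constant
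$$w'-\frac{\sigma^2}{2(M_*-w')}>0.$$
By Chebyshev's inequality, the index of $B$ at count $k_1$ is below $\mathrm{OPT}$ with probability $1-O(1/\log T)$. On the event above, it is also below $\mathrm{OPT}$ at count $k_2$, because the length of $J_{i,k_2}$ tends to zero. Hence
$$\mathbb EN_{B,T}\le k_1+O(k_2/\log T)+O(1).$$
Letting $M_*$ decrease to its bound gives
$$\limsup_{T\to\infty}\frac{\mathbb EN_{B,T}}{\log T}\le\frac{(\sigma/w+2w/\sigma)^2}{\Lambda-4}.$$
This proves consistency. Multiplying by $\Delta$ and summing over blocks gives the stated bound. ∎

## E Proofs of Propositions 2 and 3

**Proof of Proposition 2.** We use phased elimination with an optimal design (Lattimore and Szepesvári, 2020, Chapters 21–22) and medians of means. Initially all actions are active.

In phase $s\ge1$, let $\varepsilon_s=\sigma\sqrt d\,2^{-s}$, and let $S$ be the union of the active actions. Let $\mathbf p$ maximize $\sum_{i\in S}\log p_i$ over the convex hull of their incidence vectors. First-order optimality gives $\sum_{i\in A}1/p_i\le n$ for every active $A$. By Carathéodory's theorem, $\mathbf p=\sum_A\alpha_A\mathbf e_A$ is a convex combination of at most $n+1$ active actions.

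A *batch* plays each of these actions $\lceil4^{s+1}n\alpha_A\rceil$ times. It estimates the value of an active action $A$ by the sum of the batch means of its arms. Arm $i$ is observed $n_i\ge4^{s+1}np_i$ times in the batch. By (2) and independence of rounds, the estimate is unbiased with variance at most
$$d\sigma^2\sum_{i\in A}1/n_i\le\varepsilon_s^2/4.$$
Run $b=\lceil8\log(|\mathcal A|T^2)\rceil$ batches and take the median estimate of each action. Discard the actions whose median is more than $2\varepsilon_s$ below the largest one.

As in Lemma 4(a), with probability at least $1-1/T$ all medians in every completed phase $s$ are accurate within $\varepsilon_s$. Optimal actions then survive, and the actions active in phase $s\ge2$ have gap at most $8\varepsilon_s$.

Phase $s$ lasts at most $6\cdot4^snb$ rounds. Phase 1 thus costs at most $24nb\Delta_{\max}$. Phase $s\ge2$ costs at most $48nbd\sigma^2/\varepsilon_s$, and nothing once $8\varepsilon_s<\Delta_{\min}$. Summing this geometric series proves the claim. ∎

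**Proof of Proposition 3.** Observe each arm once. Then, with $\bar{\boldsymbol\mu}_{t-1}$ the vector of empirical means, use the ESCB-type index
$$I_t(A)=\mathbf e_A^\top\bar{\boldsymbol\mu}_{t-1}+\Big(4d\sigma^2\log(T)\sum_{i\in A}1/N_{i,t-1}\Big)^{1/2}.$$
Fix an optimal action $A^*$, and let $\varepsilon=\Delta_{\min}/(4m)$. Write $\bar X_i^{k}$ for the mean of the first $k$ observations of arm $i$.

For a nonempty $Z\subset A^*$ and counts $(k_i)_{i\in Z}$, consider the martingale of Lemma 4(d) with $k_i$ in place of $M_{k_i}$. By (L), (2) and Chernoff's method,
$$\mathbb P\Big(\forall i\in Z,\ N_{i,T}\ge k_i,\ \text{and}\ \sum_{i\in Z}(\mu_i^*-\bar X_i^{k_i})>a\Big)\le\exp\Big(-\frac{a^2}{2d\sigma^2\sum_{i\in Z}1/k_i}\Big).$$
Apply this at level $T^{-2}$ to all $Z$ and all counts at most $\log^2T$. Apply it with $a=\varepsilon$ to single arms with larger counts. With probability $1-o(1/T)$, we get $I_t(A^*)\ge\mathrm{OPT}-m\varepsilon$ at every round.

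Since the variances are finite, $\sum_k\mathbb P(\bar X_i^k>\mu_i^*+\varepsilon)<\infty$ (Hsu and Robbins, 1947). So in expectation only $O(1)$ rounds play an arm overestimated by more than $\varepsilon$. On the event above, every other round satisfies
$$\Delta_t^2\le\beta\sum_{i\in A_t}1/N_{i,t-1},\qquad\text{with }\beta=16d\sigma^2\log T.$$
Theorem 4 of Perrault et al. (2020a), a deterministic counting result, bounds the total regret of the rounds satisfying this inequality by $32\log_2^2(4\sqrt m)\sum_i\beta/\Delta_{i,\min}$. ∎
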